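# Generic identification of multidimensional matching models from three distribution factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study frictionless matching with transferable utility when only matching patterns are observed. Wives have $m$ traits and husbands have $n\le m$. The data are a smooth family of matchings indexed by $k$ distribution factors, which shift the populations but not the surplus. Let $n\ge2$, and suppose the factors move each wife's partner in at least two directions. For every smooth non-degenerate surplus, we show that a generic family with three factors determines the surplus of the observed couples and its division, up to scale and additive terms, among all $C^2$ surpluses. The number three does not depend on $m$ or $n$. Two factors suffice if $m>n$ and wives of the same husband respond differently. Generic data with three factors, or two if $m>n$, reject the model. These thresholds are sharp in a local sense: families with one factor, and analytic families with two factors and $m=n$, have many local rationalizations wherever the factors act independently. For $n=1$, we identify a twisted, non-degenerate surplus near a discontinuity of the matching, under explicit rank conditions.

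## 1 Introduction

Models of matching with transferable utility explain who marries whom by a surplus function, which also governs what each spouse receives. Data on marriages record the couples, but not the surplus or its division. One must therefore ask whether matching patterns can refute the theory, and whether they reveal these unobserved objects. With one trait on each side they say little, since all supermodular surpluses produce the same assortative matching.

Chiappori, McCann and Pass (2016) raised both questions for multidimensional types. They observed that a single smooth matching $F$ of full rank is always stable for the surplus $-|F(x)-y|^2/2$, so one such market provides no test. They then considered many markets with one-dimensional husbands. Even when all nested markets are observed, they found that the marginal surplus $s_y$ is determined only up to a monotone transformation depending on $y$. This leaves open what can be learned when both sides are multidimensional, or when nestedness fails, and how much variation across markets is needed.

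The purpose of this paper is to answer these questions for smooth families of markets. We index markets by a vector $\theta\in\mathbf R^k$ which affects the populations but not the surplus. Borrowing a term from the theory of the household (Bourguignon, Browning and Chiappori 2009), we call its components *distribution factors*. Wives have $m$ traits and husbands have $n\le m$.

Our main result, Theorem 6, concerns $n\ge2$ and factors which move each wife's partner in at least two directions. Fix any smooth non-degenerate surplus. Then a generic family with three factors identifies it on the observed couples, up to scale and additive terms, against every $C^2$ alternative. The payoffs are identified in the same sense. Genericity refers to the husbands' payoff schedules or, in smoothly nested markets, to their population densities. Unequal dimensions help: if wives of the same husband respond differently, two factors are enough. We also treat nested markets in which husbands come from five fixed generic groups with varying shares.

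It is perhaps surprising that the number of factors does not grow with the number of traits. When $k\le n$ and the factors act independently, a given couple appears in only one of the nearby markets. The data then do not show several matchings passing through the same couple, and identification rests on integrability conditions.

The same thresholds govern testability. Generic data are inconsistent with every non-degenerate surplus if $m=n\ge2$ and $k\ge3$, or if $m>n$ and $k\ge2$ (Theorem 10). With fewer factors, acting independently, every family has many local rationalizations; for two factors we prove this for analytic data (Theorem 9).

Lastly, we return to one-dimensional husbands. A non-nested matching may jump along a hypersurface of wives who are indifferent between two husbands. Under twist and explicit rank conditions, the motion of this hypersurface restores identification for the husbands involved. Three factors suffice, or two if $m\ge3$ (Theorem 11). We verify the conditions in the income and fertility model of Chiappori, McCann and Pass.

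Earlier identification results use other information.

- Choo and Siow (2006), Dupuy and Galichon (2014) and Galichon and Salanié (2022) introduce taste shocks with a known distribution; see the survey by Chiappori, Nguyen and Salanié (2026). Chiappori, McCann and Pass (n.d.) add a stochastic structure to the multi-to-one dimensional model.
- Ekeland, Heckman and Nesheim (2004) and Chernozhukov, Galichon, Henry and Pass (2021) observe prices. González-Sanz, Groppe and Munk (2024) observe optimal values.
- Closest to us are results that use matchings alone. Fox (2010) identifies complementarities nonparametrically from many finite markets, under a rank order assumption on the probabilities of assignments. Zhai and Zhang (2025) recover a Riemannian metric up to scale from the optimal maps of its squared distance. Peyré, Poon and Tron (2026) identify a bilinear surplus, within the bilinear class, from one matching. For testability with finitely many types, see Echenique, Lee, Shum and Yenmez (2013).

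We know of no earlier result identifying an unrestricted surplus from matchings alone with a number of market parameters independent of the number of traits.

Our proof starts from a Slutsky condition, which is a linear differential equation for the husbands' payoffs. We regard the true and the alternative payoffs as joint unknowns. If they are not proportional, they satisfy a determined system, and this leaves too few free Taylor coefficients for the true payoff to be generic. Counting coefficients is a classical device, and its use for generic differential operators is in the spirit of Gromov (1986, §2.3.8). Our use of analytic existence theory to show that a model has no local content follows Chiappori and Ekeland (1999).

## 2 Families of markets under transferable utility: basic properties

### 2.1 The model

Let $X\subset\mathbf R^m$, $Y\subset\mathbf R^n$ and $\Theta\subset\mathbf R^k$ be connected open sets of wives, husbands and markets, with $m\ge n$. Smooth means $C^\infty$. A surplus $s\in C^2(X\times Y)$ is *non-degenerate* if the $n\times m$ matrix $D^2_{yx}s$ has rank $n$ everywhere. It is *twisted* if $y\mapsto D_xs(x,y)$ is injective for each $x$.

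**Definition 1.** A *family of matchings* is a smooth map $F:\Omega\to Y$ on an open set $\Omega\subset X\times\Theta$, with $D_xF$ of rank $n$. We write $\Sigma=\{(F(x,\theta),\theta):(x,\theta)\in\Omega\}$. The family is *stable* for $s$ if there are payoffs $u:\Omega\to\mathbf R$ and $v:\Sigma\to\mathbf R$ such that

$$u(x,\theta)+v(y,\theta)\ge s(x,y)\qquad\text{for }(x,\theta)\in\Omega,\ (y,\theta)\in\Sigma, \tag{1}$$

with equality when $y=F(x,\theta)$.

The set $\Omega$ may be part of a larger population, whose matching need not be smooth elsewhere. No regularity of the payoffs is assumed.

The set $\Sigma$ is open. A *selection* is a smooth map $x(y,\theta)$, defined on an open subset of $\Sigma$, with $F(x(y,\theta),\theta)=y$. By the implicit function theorem, a selection passes through each observed couple. The level sets of $F(\cdot,\theta)$ are the *iso-husband sets*.

### 2.2 A Slutsky condition

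The central object is the $n\times k$ matrix

$$W(y,\theta)=D^2_{y\theta}v(y,\theta),$$

which records how the factors change the implicit prices of the husbands' traits.

**Proposition 2 (Integrability).**

*(a) Let $F$ be stable for $s\in C^2$. Then $D_yv$ exists and is $C^1$ on $\Sigma$. At each observed couple, the matrix $P=D^2_{yy}v-D^2_{yy}s$ is positive semidefinite, and*

$$D_ys=D_yv,\qquad P\,D_xF=D^2_{yx}s,\qquad P\,D_\theta F=-W. \tag{2}$$

*In particular, the $k\times k$ matrix*

$$\mathsf S=-W(F,\theta)^TD_\theta F\quad\text{is symmetric and positive semidefinite.} \tag{3}$$

*If $s$ is non-degenerate, then $P>0$.*

*(b) Conversely, let $F$ be a family of matchings, let $y_0=F(x_0,\theta_0)$, and let $v$ be smooth near $(y_0,\theta_0)$. Suppose that, near $(x_0,\theta_0)$, condition (3) holds and $D_\theta F$, $W$ and $\mathsf S$ have the same constant rank $r$. Then there is a smooth, twisted, non-degenerate surplus $s$ near $(x_0,y_0)$ such that $F(x,\theta)$ is the only maximizer of $s(x,\cdot)-v(\cdot,\theta)$ for $(x,\theta)$ near $(x_0,\theta_0)$.*

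In the situation of (b) we say that $s$ *rationalizes* $F$ locally. Equality in (1) then holds only on the graph of $F$, so each restricted matching is the unique stable matching of its populations.

**Proof.** (a) Fix $\theta$ and a selection $x(\cdot)$. By (1),

$$s(x(y),y')-s(x(y),y)\le v(y',\theta)-v(y,\theta)\le s(x(y'),y')-s(x(y'),y).$$

Hence $D_yv(y,\theta)=D_ys(x(y,\theta),y)$, which is $C^1$ in $(y,\theta)$. The second order condition for the wife's choice gives $P\ge0$. Differentiating $D_ys(x,F)=D_yv(F,\theta)$ gives the rest of (2). Thus $\mathsf S=(D_\theta F)^TP\,D_\theta F$, and $P$ is invertible when $s$ is non-degenerate.

(b) Suppose first that $r=k$. For fixed $x$, the symmetry of $\mathsf S$ says that the form $D_\theta v(F(x,\theta),\theta)\cdot d\theta$ is closed. So there is a smooth $u(x,\theta)$ for which

$$\Phi(x,y,\theta)=u(x,\theta)+v(y,\theta)$$

satisfies $D_\theta\Phi=0$ when $y=F(x,\theta)$. Differentiating this identity gives $D^2_{\theta\theta}\Phi=\mathsf S>0$ there. Locally, $\Phi(x,y,\cdot)$ therefore has a unique minimizer $\vartheta(x,y)$. It is smooth and satisfies $\vartheta(x,F(x,\theta))=\theta$. Put

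$$s(x,y)=\Phi(x,y,\vartheta(x,y))-|y-F(x,\vartheta(x,y))|^2 .$$

The last term adapts the single-market formula of Chiappori, McCann and Pass. For some constants $c,c'>0$,

$$u+v-s\ \ge\ c|\theta-\vartheta|^2+|y-F(x,\vartheta)|^2\ \ge\ c'|y-F(x,\theta)|^2,$$

and the left side vanishes at $y=F(x,\theta)$. Thus $F$ is the only maximizer and $P>0$. By (2), $s$ is non-degenerate at $(x_0,y_0)$, so it is non-degenerate and twisted on a small neighbourhood.

If $r<k$, the rank assumptions give $\ker D_\theta F=\ker\mathsf S=\ker W$. Choose $r$ independent columns of $D_\theta F$, freeze the other factors, and construct $s$ from this subfamily. The map $(x,\theta)\mapsto(x,F)$ has constant rank, so its local fibres are connected and each meets the subfamily. Along a fibre $D_yv(F,\theta)$ is constant, because $\ker D_\theta F=\ker W$. Hence $D_ys(x,F)=D_yv(F,\theta)$ for all nearby $(x,\theta)$. Since $P>0$ at the base point, $s-v$ is strictly concave in $y$ nearby, and the conclusion follows. ∎

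We may add a function of $\theta$ to $v$ and subtract it from $u$. Working locally, we use this freedom to set $v(y_0,\theta)=0$. Then $v$ is $C^1$, and it is smooth if $s$ is. The matrix $W$ is unaffected.

### 2.3 What can be identified

Tildes will denote objects attached to an alternative surplus.

**Definition 3.** Let $F$ be stable for $s$. We say $F$ *identifies* $s$ on an open set $\Sigma'\subset\Sigma$ if, for every $\tilde s\in C^2$ for which $F$ is stable, there is a constant $\lambda$ with $\tilde W=\lambda W$ on $\Sigma'$.

**Lemma 4.** *Suppose $\tilde W=\lambda W$ on $\Sigma'$. Near each point of $\Omega$ whose husband lies in $\Sigma'$, there are functions $\alpha,\beta,c$ such that, whenever $y=F(x,\theta)$,*

$$\tilde s=\lambda s+\alpha(x)+\beta(y),\qquad \tilde u=\lambda u+\alpha(x)-c(\theta),\qquad \tilde v=\lambda v+\beta(y)+c(\theta). \tag{4}$$

*If $\Omega=X\times\Theta$ and $\Sigma'=Y\times\Theta$, then (4) holds globally.*

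**Proof.** The gradient $D_y(\tilde v-\lambda v)$ does not depend on $\theta$, which gives the last formula. By (2), the $y$-gradient of $\tilde s-\lambda s-\beta$ vanishes at observed couples. Its value at $(x,F(x,\theta))$ is therefore a function $\alpha(x)$. The formula for $\tilde u$ follows by subtraction. ∎

By (3), $\lambda\ge0$ unless $\mathsf S$ vanishes identically. One cannot remove the ambiguities in (4), since these transformations preserve stability. So does lowering the surplus of couples that never form. Note that the observed couples fill an open subset of $X\times Y$ wherever $D_\theta F$ has rank $n$.

### 2.4 Populations and genericity

Let $f(x,\theta)$ and $g(y,\theta)$ be the densities of wives and husbands. Following McCann and Pass (2020), set

$$\mathcal G(y,\theta,p,Q)=\int_{\{x:\,D_ys(x,y)=p\}}\frac{\det(Q-D^2_{yy}s)}{\sqrt{\det\big(D^2_{yx}s\,(D^2_{yx}s)^T\big)}}\,f(x,\theta)\,d\mathcal H^{m-n}(x).$$

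We call a stable family *smoothly nested* if

$$0<g=\mathcal G(y,\theta,D_yv,D^2_{yy}v)\quad\text{on }\Sigma \tag{5}$$

and $\mathcal G$ is smooth near these arguments. Equation (5) is the coarea formula when each iso-husband set is a whole level set of $D_ys(\cdot,y)$.

If $m=n$, $s$ is smooth and non-degenerate, $D_ys(\cdot,y)$ is injective, and $f$ is smooth and positive, then every stable family is smoothly nested. In that case (5) is the usual change of variables formula.

**Definition 5.** For $U$ open, a subset of $C^\infty(U,\mathbf R^l)$ is *generic* if both of the following hold:

- it is residual;
- for some $N$ and every $h$, it contains $h+\pi$ for Lebesgue almost every polynomial map $\pi$ of degree at most $N$.

The *$N$-jet* of a function at a point is its Taylor polynomial of degree $N$ there. For a scalar function of $d$ variables, these jets form a space of dimension

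$$M_d(N)=\binom{N+d}{d}=\frac{N^d}{d!}+O(N^{d-1}).$$

We say a set has *dimension at most $D$* if it is covered by countably many smooth images of manifolds of dimension at most $D$. A set of jets is *thin* if it is covered by countably many compact null sets. Sets of less than full dimension are thin, as are proper algebraic subsets.

Given countably many thin sets of $N$-jets, each at some point of $U$, the functions whose jets avoid all of them form a generic set. Indeed, taking the jet at a point is a continuous open linear map, and it is bijective on polynomials of degree at most $N$.

## 3 Identification with multidimensional husbands

### 3.1 The main theorem

**Theorem 6 (Generic identification).** *Let $m\ge n\ge2$, and let $s$ be smooth and non-degenerate. Consider families $F$ that are stable for $s$, have $\Omega$ connected and $\operatorname{rank}D_\theta F\ge2$ on $\Omega$, and satisfy one of the following:*

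*(A) $k\ge3$;*

*(B) $k=2$, and for a dense set of $(y,\theta)\in\Sigma$ there are two wives of $y$ in market $\theta$ with different matrices $D_\theta F$.*

*Then:*

*(i) There is a generic set $\mathcal V\subset C^\infty(Y\times\Theta)$ such that $F$ identifies $s$ on $\Sigma$ whenever its payoff $v$ is the restriction of an element of $\mathcal V$.*

*(ii) Given $f$, there is a generic set $\mathcal V'\subset C^\infty(Y\times\Theta)$ such that $F$ identifies $s$ on $\Sigma$ whenever it is smoothly nested and $g=C(\theta)e^{h(y,\theta)}$ with $h\in\mathcal V'$.*

*(iii) Given $f$ and $k\ge4$, there is a generic set $\mathcal V''\subset C^\infty(Y,\mathbf R^{k+1})$ such that $F$ identifies $s$ on $\Sigma$ whenever it is smoothly nested and*

$$g=\Big(1-\sum_{i=1}^k\theta_i\Big)g_0+\sum_{i=1}^k\theta_ig_i,\qquad g_i=C_ie^{h_i(y)},\quad (h_0,\dots,h_k)\in\mathcal V''.$$

Here $C(\theta)$ and $C_i$ are arbitrary positive normalizations. The generic sets do not depend on $\Omega$ or on the alternative surplus, and $s$ itself need not be generic.

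Condition (B) and the rank condition are observable. To interpret (B), differentiate $P\,D_\theta F=-W$ in a direction $\eta$ tangent to an iso-husband set:

$$P\,\partial_\eta D_\theta F=(\partial_\eta D^2_{yy}s)\,D_\theta F. \tag{6}$$

So (B) holds if the right side is non-zero for some wife of each husband. The right side vanishes for pseudo-index surpluses $s=\alpha(x)+b(I(x),y)$ with $I:X\to\mathbf R^n$.

### 3.2 Two lemmas on differential equations

Consider a system $\mathcal E[\phi]=0$ for functions $\phi_1,\dots,\phi_l$ of $z\in\mathbf R^d$. We assume $\mathcal E$ is a smooth function, on an open set, of $z$ and of the derivatives of each $\phi_i$ of order at most $r_i$.

The *symbol* in a direction $\zeta\in\mathbf R^d$ is the matrix with columns

$$\sum_{|\gamma|=r_i}\zeta^\gamma\,\frac{\partial\mathcal E}{\partial(\partial^\gamma\phi_i)},\qquad i=1,\dots,l.$$

An *$N$-solution* at $z$ is a list of polynomials $\phi_i$, of degree at most $N+r_i$, for which all derivatives of $\mathcal E[\phi]$ of order at most $N$ vanish at $z$.

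**Lemma 7 (Counting coefficients).** *The $N$-solutions at $z$ whose symbol at $z$ has rank at least $\rho$ in some direction form a set of dimension at most $\sum_iM_d(N+r_i)-\rho M_d(N)$.*

The second lemma lets us treat alternatives that are only $C^2$.

**Lemma 8 (From jets to weak solutions).** *Let $L$ and $\Pi$ be vector-valued linear differential operators of order at most two, acting on scalar functions on an open set $V$, with smooth coefficients. Suppose that, for some $N$ and a dense set of $z\in V$, every $N$-solution of $L\phi=0$ at $z$ satisfies $\Pi\phi(z)=0$. If a distribution $\phi$ solves $L\phi=0$ and $\Pi\phi$ is continuous, then $\Pi\phi=0$.*

Both lemmas are proved in the Appendix.

### 3.3 Proof of Theorem 6

Write $z=(y,\theta)$ and $d=n+k$. For $a,b\in\mathbf R^k$, write $a\wedge b=ab^T-ba^T$.

**Step 1: an equation for the two payoffs.** By non-degeneracy, $X\times Y$ is covered by countably many charts with coordinates $(y,D_ys,x'')$, where $x''$ consists of $m-n$ components of $x$. Freezing $x''$ at rational values gives countably many smooth local maps $\chi(y,p)$ with

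$$D_ys(\chi(y,p),y)=p.$$

We call these maps *slices*. For any $(x,y)$, there are slices with $\chi(y,D_ys(x,y))$ arbitrarily close to $x$.

For each slice, consider the following second order system in two unknown functions $(v,\tilde v)$:

$$\tilde W^TGW-W^TG\tilde W=0,\qquad G=\big(D^2_{yy}v-D^2_{yy}s(\chi(y,D_yv),y)\big)^{-1}. \tag{7}$$

Here $W=D^2_{y\theta}v$ and $\tilde W=D^2_{y\theta}\tilde v$, and we restrict to arguments where $G$ is positive definite. In case (A), $\mathcal E$ denotes any one of these systems. In case (B), it denotes any pair of them, with matrices $G$ and $G'$. There are countably many choices of $\mathcal E$, and they depend only on $s$.

Call an $N$-solution of $\mathcal E$ at $z$ *bad* if, at $z$,

$$\operatorname{rank}W\ge2,\qquad\tilde W\notin\mathbf RW,\qquad\text{and, in case (B), }GW\ne G'W.$$

**Step 2: the symbol of a bad solution has rank two.** For a direction $\zeta=(p,\tau)\in\mathbf R^n\times\mathbf R^k$, put

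$$a=W^TGp,\qquad\tilde a=\tilde W^TGp.$$

Changing $D^2v$ at the rate $\zeta\zeta^T$ changes $W$ at the rate $p\tau^T$ and $G$ at the rate $-Gpp^TG$. The same change in $D^2\tilde v$ changes $\tilde W$ at the rate $p\tau^T$. So the two columns of the symbol of (7) are

$$\tilde a\wedge(\tau-a)\qquad\text{and}\qquad\tau\wedge a. \tag{8}$$

We claim that $a$ and $\tilde a$ are independent for some $p$. Otherwise $\tilde W^Tq=\lambda(q)W^Tq$ whenever $W^Tq\ne0$. If $W^Tq_1$ and $W^Tq_2$ are independent, considering $q_1+q_2$ gives $\lambda(q_1)=\lambda(q_2)$. As $\operatorname{rank}W\ge2$, it follows that $\lambda$ is constant. Then $\tilde W=\lambda W$, which is excluded.

In case (A), take such a $p$ and take $\tau$ outside the span of $a$ and $\tilde a$. This is possible because $k\ge3$. The columns (8) are then independent.

In case (B), define $a',\tilde a'$ using $G'$. Choose $p$ so that $a,\tilde a$ are independent, $a'\neq0$ and $a'\ne a$. Each requirement fails only on a proper algebraic set. Since $k=2$, we may regard wedge products as numbers, and the determinant of the symbol is

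$$[\tilde a\wedge(\tau-a)]\,[\tau\wedge a']-[\tilde a'\wedge(\tau-a')]\,[\tau\wedge a].$$

Suppose it vanishes for all $\tau$. Taking $\tau=2a$ gives $a\wedge a'=0$, so $a'=\kappa a$ with $\kappa\ne0,1$. Dividing the polynomial identity by $\tau\wedge a$ gives

$$\kappa\,\tilde a\wedge(\tau-a)=\tilde a'\wedge(\tau-\kappa a).$$

At $\tau=\kappa a$ this reads $\kappa(\kappa-1)\,\tilde a\wedge a=0$, a contradiction.

In both cases, Lemma 7 shows that the bad $N$-solutions at $z$ have dimension at most

$$2M_d(N+2)-2M_d(N)=O(N^{d-1}). \tag{9}$$

Let $\mathcal B_N(z)$ be the set of their first components, over all choices of $\mathcal E$. It obeys the same bound. Call $z\in\Sigma$ *good* if the $(N+2)$-jet of the true payoff $v$ at $z$ lies outside $\mathcal B_N(z)$. This does not depend on the normalization of $v$.

**Step 3: if good points are dense, then $F$ identifies $s$.** Let $F$ be stable for $\tilde s\in C^2$, with payoff $\tilde v$. Let $z^*$ be any point of $\Sigma$ in case (A), and any point of the given dense set in case (B). Choose a wife of this husband, or two with different responses in case (B), and take slices passing close to them.

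Since $P>0$, the first order condition in (2) determines $y=F(x,\theta)$ locally. Therefore each map $\chi(y,D_yv(y,\theta))$ is a selection on a neighbourhood $V$ of $z^*$. Along it, $GW=-D_\theta F$. In case (B) we may also assume $GW\ne G'W$ on $V$.

The operator $L\phi=\mathcal E[v,\phi]$ is linear with smooth coefficients. Condition (3) for $\tilde s$ says that $L\tilde v=0$. Let $\Pi\phi$ be the component of the matrix $D^2_{y\theta}\phi$ orthogonal to $W$. At a good point, every $N$-solution of $L\phi=0$ has $\Pi\phi=0$; otherwise it would form a bad solution together with the jet of $v$.

Lemma 8 now gives $\Pi\tilde v=0$ on $V$. These neighbourhoods have dense union, so by continuity

$$\tilde W=\lambda W\quad\text{on }\Sigma$$

for a continuous function $\lambda$.

To see that $\lambda$ is constant, consider the closed two-form

$$\omega=d(D_yv\cdot dy)=\sum_{i,j}W_{ji}\,d\theta_i\wedge dy_j.$$

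Along a selection, it is the pullback of the form associated with $s$ by Kim and McCann (2010). Its counterpart $\tilde\omega=\lambda\omega$ is closed in the sense of distributions, so $d\lambda\wedge\omega=0$.

The rank of $\omega$ is $2\operatorname{rank}W\ge4$. Hence wedging with $\omega$ is injective on one-forms and has a smooth left inverse. Thus $d\lambda=0$. Since $\Sigma$ is connected, $\lambda$ is constant.

**Step 4: good points are generically dense.** Fix a countable dense set $Z\subset Y\times\Theta$. For each $z\in Z$ we exhibit a thin set of jets which the data must meet if $z\in\Sigma$ is not good. The generic sets are defined by avoiding these thin sets.

(i) By (9), $\mathcal B_N(z)$ is thin as soon as $M_d(N+2)<2M_d(N)$. For example, $N=3d$ will do.

(ii) By (5), the $N$-jet of $\log g$ at $z$ is a smooth function of the $(N+2)$-jet of $v$. The function $h-\log g$ depends only on $\theta$. So if $z$ is not good, the $N$-jet of $h$ lies in a fixed set of dimension

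$$O(N^{d-1})+M_k(N)=O(N^{d-1}).$$

This is less than $M_d(N)$ for large $N$.

(iii) Freeze $\theta$. Regard (7) as a system in $y$ alone, for the $2k+1$ unknowns

$$v,\qquad w=D_\theta v,\qquad\tilde w=D_\theta\tilde v,$$

of orders two, one and one. A bad $N$-solution at $z$ restricts to an $N$-solution of this system. In the direction $p$, the columns of the symbol belonging to $(w,\tilde w)$ define the map

$$(\epsilon,\tilde\epsilon)\in\mathbf R^k\times\mathbf R^k\ \longmapsto\ \tilde a\wedge\epsilon+\tilde\epsilon\wedge a.$$

This map has rank $2k-3$ when $a$ and $\tilde a$ are independent. By Lemma 7, the restricted solutions have dimension at most $4M_n(N)+O(N^{n-1})$.

By (5) and its derivative in $\theta$, the $(N-1)$-jets in $y$ of $g$ and $D_\theta g$ are smooth functions of these jets of $(v,w)$. Moreover,

$$g_0=g-\theta\cdot D_\theta g,\qquad g_i=g_0+\partial_{\theta_i}g.$$

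The constants $C_i$ add only $k+1$ parameters. So if $z$ is not good, the $(N-1)$-jet of $(h_0,\dots,h_k)$ lies in a fixed set of dimension $4M_n(N)+O(N^{n-1})$. Since $k+1\ge5$, this is less than $(k+1)M_n(N-1)$ for large $N$. ∎

## 4 Testability

### 4.1 Too few factors

**Theorem 9 (Local rationalization).** *Let $F$ be a family of matchings with $\operatorname{rank}D_\theta F=k$ at $(x_0,\theta_0)$, and put $y_0=F(x_0,\theta_0)$. Suppose either that $k=1$, or that $k=2$, $m=n$ and $F$ is real analytic. Then, for every symmetric positive definite $n\times n$ matrix $P_0$, there is a local rationalization of $F$ with*

$$W(y_0,\theta_0)=-P_0\,D_\theta F(x_0,\theta_0).$$

**Proof.** Call this matrix $W_0$, and put $v_0=(y-y_0)^TW_0(\theta-\theta_0)$. The corresponding matrix $\mathsf S$ is symmetric and positive definite at the base point. If $k=1$, symmetry is automatic nearby, and Proposition 2(b) applies to $v_0$.

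If $k=2$ and $m=n$, the columns $\xi_1,\xi_2$ of $D_\theta F$ are locally analytic functions of $(y,\theta)$. Symmetry is the single equation

$$Lv:=\xi_2\cdot D_yv_{\theta_1}-\xi_1\cdot D_yv_{\theta_2}=0.$$

Its symbol is not zero, so some hyperplane through $(y_0,\theta_0)$ is non-characteristic. The Cauchy–Kovalevskaya theorem gives a local analytic solution of $Lv_1=-Lv_0$ with zero Cauchy data on this hyperplane. Since $Lv_0$ vanishes at the base point, so do all second derivatives of $v_1$. Proposition 2(b) now applies to $v_0+v_1$. ∎

For $n\ge2$, the matrices $P_0D_\theta F$ are not all proportional. So these families, restricted to small neighbourhoods, identify no surplus.

In particular, when $m=n$ and $s$ is analytic, one cannot replace $k\ge3$ by $k\ge2$ in Theorem 6(i). Every generic set contains small polynomial perturbations of a given analytic payoff, and these produce analytic matchings.

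### 4.2 Enough factors

**Theorem 10 (Generic rejection).** *Suppose that $m>n$ and $k\ge2$, or that $m=n\ge2$ and $k\ge3$. There is a generic set $\mathcal F\subset C^\infty(X\times\Theta,\mathbf R^n)$ with the following property. If a family of matchings is the restriction of an element of $\mathcal F$, then every $C^2$ surplus for which it is stable has $W\equiv0$, and no such surplus is non-degenerate.*

By Lemma 4, such a surplus is locally of the form $\alpha(x)+\beta(y)$ on the observed couples.

**Proof.** We exclude a thin set of jets of $F$ at each point of a countable dense subset of $X\times\Theta$.

*The case $m>n$.* First exclude jets for which $\partial F/\partial(x_1,\dots,x_n)$ is singular. Fixing $x_{n+2},\dots,x_m$ then cuts out a curve in the iso-husband set, parametrized by $x_{n+1}$.

The Wronskian of the $nk$ entries of $D_\theta F$ along this curve is a rational function of the $nk$-jet of $F$. It is not identically zero. To see this at a point with $\theta=\theta_0$, take

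$$F=(x_1,\dots,x_n)+A(x_{n+1})(\theta-\theta_0),$$

where the entries of $A$ are the monomials of degree less than $nk$. Exclude the zeros of this Wronskian.

The matrices $D_\theta F$ along the curve now span all $n\times k$ matrices, while $W$ is constant along it. By (3), $W^TA$ is symmetric for every matrix $A$. As $k\ge2$, this forces $W=0$. By density and continuity, $W\equiv0$.

*The case $m=n$.* Exclude jets with $\operatorname{rank}D_\theta F\le1$. Let $x=H(y,\theta)$ be a local inverse of $F$, so that

$$\xi:=D_\theta F=-(D_yH)^{-1}D_\theta H.$$

Consider $\xi^TW-W^T\xi=0$ as a system for $H$, of order one, and $v$, of order two. In the direction $(p,\tau)$, put $a=-\xi^Tp$. The column of the symbol belonging to $v$ is $\tau\wedge a$.

Changing $(D_yH,D_\theta H)$ at the rate $(D_yH)\,\eta\,(p^T,\tau^T)$ changes $\xi$ at the rate $-\eta(\tau-a)^T$. So the remaining columns span the matrices

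$$W^T\eta\wedge(\tau-a),\qquad\eta\in\mathbf R^n.$$

If $W\ne0$ and $\operatorname{rank}\xi\ge2$, we can choose $\eta$, then $p$, then $\tau$ so that $W^T\eta$, $a$ and $\tau$ are independent. The symbol then has rank at least two.

The jet of $F$ is a smooth function of the jet of $H$ and of the point $y$, on which the system does not depend explicitly. By Lemma 7, the remaining $(N+1)$-jets of $F$ admitting an $N$-solution $v$ with $W\ne0$ have dimension at most

$$nM_d(N+1)+M_d(N+2)-2M_d(N)+n,\qquad d=n+k.$$

For large $N$ this is less than $nM_d(N+1)$, so we may exclude them too. Lemma 8, with $\Pi=D^2_{y\theta}$, gives $W\equiv0$.

In both cases $D_\theta F\not\equiv0$. Since $P\,D_\theta F=0$, Proposition 2(a) rules out a non-degenerate surplus. ∎

## 5 Multi-to-one dimensional matching

Now let $n=1$. Where the matching is smooth, no number of factors identifies the surplus locally. As Chiappori, McCann and Pass (2016) observed, one may replace $s_y$ by $H(s_y,y)$ for any smooth $H$ with $\partial_1H>0$. This replaces $v_y$ by $H(v_y,y)$ and multiplies $P$ and $W$ by $\partial_1H$. We show that a discontinuity can remove this freedom.

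We say $F$ has a *simple jump* at $(x_0,\theta_0)$ if there are smooth functions $F^+,F^-,\sigma$ on a neighbourhood $U$ of this point with the following properties:

- $\sigma(x_0,\theta_0)=0$ and $D_x\sigma\ne0$;
- $U\setminus\{\sigma=0\}\subset\Omega$, and $F=F^\pm$ where $\pm\sigma>0$;
- the husbands $y^\pm=F^\pm(x_0,\theta_0)$ are distinct;
- at $(x_0,\theta_0)$, the restrictions $t^\pm$ of $D_xF^\pm$ to $\ker D_x\sigma$ are non-zero.

The last condition says that the iso-husband sets meet the jump transversally. It implies $(y^\pm,\theta_0)\in\Sigma$.

**Theorem 11 (Identification at a jump).** *Let $n=1$, and let $s$ be smooth, twisted and non-degenerate. Let $F$ be stable for $s$, with a simple jump at $(x_0,\theta_0)$. Suppose that at this point either*

*(a) the vectors $D_\theta F^+$, $D_\theta F^-$ and $D_\theta\sigma$ are linearly independent; or*

*(b) these vectors are pairwise independent, and $t^+,t^-$ are independent.*

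*Then $F$ identifies $s$ on a neighbourhood of $\{(y^+,\theta_0),(y^-,\theta_0)\}$.*

Condition (a) requires $m\ge2$ and $k\ge3$. Condition (b) requires $m\ge3$ and $k\ge2$. No genericity is needed.

**Proof.** Shrink $U$ so that the independence conditions hold along $\Gamma=\{\sigma=0\}$, the sections $\Gamma_\theta$ are connected, and $(F^\pm,\theta)\in\Sigma$ throughout $U$. For any $C^2$ surplus for which $F$ is stable, put

$$\Delta(x,\theta)=\big[s(x,F^+)-v(F^+,\theta)\big]-\big[s(x,F^-)-v(F^-,\theta)\big].$$

By (1), $\pm\Delta\ge0$ where $\pm\sigma>0$. So $\Delta=0$ on $\Gamma$.

Normalize $v(y^-,\theta)=0$. Evaluating $\Delta=0$ at a smooth choice of $x(\theta)\in\Gamma_\theta$ shows that $v(y^+,\theta)$ is $C^1$ in $\theta$. Hence $v$ is $C^1$ near both points, and $w=D_\theta v$ satisfies $\partial_yw=W$.

The identities (2) extend by continuity to $\Gamma$ for both branches. On $\Gamma$ we therefore have

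$$D_x\Delta=D_xs(x,F^+)-D_xs(x,F^-),\qquad -D_\theta\Delta=w(F^+,\theta)-w(F^-,\theta)=:e.$$

Also, $d\Delta$ is a multiple of $d\sigma$ there. For the true surplus, twist makes this multiple non-zero, so $e$ is a non-zero multiple of $D_\theta\sigma$. For an alternative $\tilde s$, it follows that

$$\tilde w(F^+,\theta)-\tilde w(F^-,\theta)=\kappa\,e\quad\text{on }\Gamma, \tag{10}$$

where $\kappa$ is continuous, and $C^1$ along each $\Gamma_\theta$.

By (2), $W^\pm=W(F^\pm,\theta)$ is a non-zero multiple of $D_\theta F^\pm$, and $\tilde W^\pm=\lambda^\pm W^\pm$ for some scalars $\lambda^\pm$. Differentiating (10) along $\Gamma_\theta$ gives

$$(\lambda^+-\kappa)\,W^+dF^+-(\lambda^--\kappa)\,W^-dF^-=e\,d\kappa.$$

In case (a), the independence of $W^+,W^-,e$ gives $\lambda^\pm=\kappa$ and $d\kappa=0$ along $\Gamma_\theta$. In case (b), the same follows by reducing modulo $e$ and using the independence of $dF^+$ and $dF^-$.

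Thus $\kappa$ depends only on $\theta$. Since $t^\pm\ne0$, we have $\tilde W=\kappa(\theta)W$ on neighbourhoods of both points $(y^\pm,\theta_0)$.

For fixed $y$, both $W$ and $\tilde W$ are gradients in $\theta$. Hence $D_\theta\kappa\wedge W(y^\pm,\theta)=0$ in the sense of distributions. The two smooth vectors $W(y^\pm,\theta)$ are independent, so $\kappa$ is constant. ∎

## 6 Applications

### 6.1 Application 1: a bilinear surplus

Let $m=n\ge2$ and $s=x\cdot y$. Let $X$ and $\Theta$ be bounded, and let $Y$ be a large ball. If $A$ is an $n\times k$ matrix of rank at least two, the payoff $v=|y-A\theta|^2/2$ gives the translations $F=x+A\theta$.

These matchings do not identify $s$, whatever $k$ is. They are also stable for $-b(y-x)$, for any smooth convex $b$, with payoff $-Db(A\theta)\cdot y$. So genericity cannot be dropped from Theorem 6.

Now add a small polynomial $\pi(y,\theta)$ of degree at most $3(n+k)+2$ to $v$. The payoff remains uniformly convex in $y$, and the new matching is smooth with $\operatorname{rank}D_\theta F\ge2$. If $k\ge3$, then for almost every such $\pi$ it identifies $x\cdot y$ against all $C^2$ surpluses.

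### 6.2 Application 2: three traits against two

Chiappori, McCann and Pass (2016, §3.2) consider

$$s=x_1y_1+x_2y_2+x_3y_1y_2.$$

Its iso-husband sets lie in lines along which $x_3$ varies, and $D^2_{yy}s$ has off-diagonal entries $x_3$. Suppose $k=2$ and $D_\theta F$ is invertible. Then the right side of (6) is non-zero, so (B) holds. Two generic factors therefore identify this surplus on an open set of couples.

### 6.3 Application 3: income and fertility

In Example 2 of Chiappori, McCann and Pass (2016, §5.1), wives have fertility $p$ and income $x$, and husbands have income $y$. The populations are uniform on $(0,1)^2$ and $(0,1)$, and

$$s=\tfrac14p(x+y+1)^2+(1-p)(x+y).$$

This surplus is twisted and non-degenerate, since $s_{xy}=p/2$.

They show that the equilibrium is symmetric under $(x,y)\mapsto(1-x,1-y)$. Its payoff satisfies $v_0'=1+K/2$, where

$$K(y)=(y-\tfrac12)\,\bar p(y),\qquad\bar p(y)=\Big(\ln\frac{y}{y-1/2}\Big)^{-1}$$

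for $\frac12<y<y_*:=\frac{\mathrm e}{2(\mathrm e-1)}$, and $K(y)\ge y-\frac12$ for $y\ge y_*$.

For a wife $(p,\frac12)$ we have $s_y-v_0'=\frac12[(y-\frac12)p-K(y)]$. She therefore has exactly two best husbands, namely $y^+=\bar p^{-1}(p)$ and $y^-=1-y^+$. At both,

$$P=\tfrac12(y^+-\tfrac12)\,\bar p'(y^+)>0.$$

Consider the nearby markets in which the husbands' population is such that

$$v=v_0+\theta_1y+\theta_2y^2+\theta_3y^3.$$

The two maximizers continue to smooth branches $F^\pm$. Let $\sigma$ be the difference of the two maximal values. At $\theta=0$,

$$\partial_x\sigma=\tfrac12p(y^+-y^-)\ne0,\qquad\partial_pF^\pm=\pm1/\bar p'(y^+)\ne0,$$

so the jump along $x=\frac12$ is simple.

The vectors $D_\theta F^\pm$ are non-zero multiples of the tangents to the curve $(y,y^2,y^3)$ at $y^\pm$, and $-D_\theta\sigma$ is the chord between these points. These three vectors are independent, because a cubic with equal values and zero derivatives at two distinct points is constant.

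Theorem 11(a) applies. Near the jump, matching patterns therefore determine the cross derivatives of the surplus up to a single constant. For instance, they reveal that the complementarity between incomes is proportional to fertility.

## 7 Conclusion

When both sides of a market are multidimensional, smooth matching patterns carry cardinal information. Under a rank condition, three generic distribution factors determine the surplus of the observed couples and its division, up to scale and additive terms. Variation along iso-husband sets can replace one factor. With one-dimensional husbands, a failure of nestedness can supply the information that nested markets lack.

Several limitations remain. We assume that the matching is smooth in types and factors on the region considered. The argument uses many derivatives of the data and does not provide an estimator. The impossibility result for two factors is local and requires analyticity. Finally, we do not know whether four groups of husbands would suffice in Theorem 6(iii).

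## Appendix: Proofs of Lemmas 7 and 8

**Proof of Lemma 7.** Fix an $N$-solution whose symbol has rank at least $\rho$ in some direction. After a linear change of coordinates, this direction is the first basis vector $\mathbf e_1$. After relabelling, the matrix

$$J=\Big(\frac{\partial\mathcal E_j}{\partial(\partial_1^{r_i}\phi_i)}\Big)_{i,j\le\rho}$$

is invertible at $z$.

Consider the $\rho M_d(N)$ equations $\partial^\gamma\mathcal E_j[\phi](z)=0$, with $j\le\rho$ and $|\gamma|\le N$. Differentiate them with respect to the equally many Taylor coefficients $\partial^\delta\partial_1^{r_i}\phi_i(z)$, with $i\le\rho$ and $|\delta|\le N$.

The equations indexed by $\gamma$ involve the coefficients indexed by $\delta$ only if $|\delta|\le|\gamma|$. When $|\delta|=|\gamma|$, they do so only if

$$\delta+r_i\mathbf e_1=\gamma+\gamma'\qquad\text{for some }\gamma'\text{ with }|\gamma'|=r_i.$$

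In that case $\delta_1\le\gamma_1$, with equality only for $\delta=\gamma$.

Order the multi-indices by total degree, and then by first entry. The Jacobian is then block triangular, with diagonal blocks $J$. So the nearby $N$-solutions lie in a submanifold of codimension $\rho M_d(N)$. Countably many such neighbourhoods cover the set in question. ∎

**Proof of Lemma 8.** Let $T(z)$ be the matrix taking the $(N+2)$-jet of $\phi$ at $z$ to the $N$-jet of $L\phi$. Let $\Pi(z)$ be the matrix taking the same jet to $\Pi\phi(z)$. Both depend smoothly on $z$.

The rank of $T$ is locally constant on an open dense set $V'\subset V$. There, both $\ker T$ and the Moore–Penrose inverse $T^+$ vary smoothly. By hypothesis $\ker T\subset\ker\Pi$ on a dense set, and hence throughout $V'$. So $\Pi=(\Pi T^+)T$ on $V'$.

This is an identity of differential operators,

$$\Pi=\sum_{|\gamma|\le N}C_\gamma(z)\,\partial^\gamma L,$$

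with smooth coefficients, so it also holds on distributions. If $L\phi=0$, then $\Pi\phi=0$ on $V'$, and by continuity on $V$. ∎

## References

Bourguignon, F., M. Browning and P.-A. Chiappori (2009). Efficient intra-household allocations and distribution factors: implications and identification. *Review of Economic Studies* 76, 503–528.

Chernozhukov, V., A. Galichon, M. Henry and B. Pass (2021). Identification of hedonic equilibrium and nonseparable simultaneous equations. *Journal of Political Economy* 129, 842–870.

Chiappori, P.-A. and I. Ekeland (1999). Aggregation and market demand: an exterior differential calculus viewpoint. *Econometrica* 67, 1435–1457.

Chiappori, P.-A., R. McCann and B. Pass (2016). Multidimensional matching. arXiv:1604.05771.

Chiappori, P.-A., R. McCann and B. Pass (n.d.). Multidimensional matching: theory and empirics. Working paper.

Chiappori, P.-A., D. L. Nguyen and B. Salanié (2026). The econometrics of matching with transferable utility: a progress report. arXiv:2604.16127.

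Choo, E. and A. Siow (2006). Who marries whom and why. *Journal of Political Economy* 114, 175–201.

Dupuy, A. and A. Galichon (2014). Personality traits and the marriage market. *Journal of Political Economy* 122, 1271–1319.

Echenique, F., S. Lee, M. Shum and M. B. Yenmez (2013). The revealed preference theory of stable and extremal stable matchings. *Econometrica* 81, 153–171.

Ekeland, I., J. Heckman and L. Nesheim (2004). Identification and estimation of hedonic models. *Journal of Political Economy* 112, S60–S109.

Fox, J. (2010). Identification in matching games. *Quantitative Economics* 1, 203–254.

Galichon, A. and B. Salanié (2022). Cupid's invisible hand: social surplus and identification in matching models. *Review of Economic Studies* 89, 2600–2629.

González-Sanz, A., M. Groppe and A. Munk (2024). Nonlinear inverse optimal transport: identifiability of the transport cost from its marginals and optimal values. *SIAM Journal on Mathematical Analysis* 56.

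Gromov, M. (1986). *Partial Differential Relations*. Springer.

Kim, Y.-H. and R. McCann (2010). Continuity, curvature, and the general covariance of optimal transportation. *Journal of the European Mathematical Society* 12, 1009–1040.

McCann, R. and B. Pass (2020). Optimal transportation between unequal dimensions. *Archive for Rational Mechanics and Analysis* 238, 1475–1520.

Peyré, G., C. Poon and O. Tron (2026). Second-order geometry of optimal transport: cost identifiability and stability. arXiv:2604.22670.

Zhai, J. and K. S. Zhang (2025). An inverse problem in optimal transport on closed Riemannian manifolds. Preprint.
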